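# On the Number of Weight Functions Needed in Generalized Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score matching equations from $m$ weight functions can be combined by the generalized method of moments. We ask how large $m$ must be when the weights are chosen optimally, with knowledge of the true parameter. For the exponential family on the line whose log density is a polynomial of even degree $p\ge4$, full asymptotic efficiency needs exactly $p-1$ weights, at every parameter value. Keeping the efficiency bounded away from zero over the parameter space needs exactly $p/2$. The second number comes from a rule of one weight per mode. As the density concentrates on $k$ nondegenerate modes of equal height, the best efficiency tends to one with $k$ weights and to zero with fewer, and we find its exact first order behaviour. For a symmetric bimodal quartic in this limit, transforming to an exactly normal sample is exponentially worse than not transforming.

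## 1 Introduction

Generalized score matching, see Hyvärinen (2005) and Yu et al. (2019), estimates the parameter $\theta\in\mathbb R^p$ of a density $f(x\mid\theta)\propto\exp\{\theta^\top T(x)\}$ by solving $\sum_{i=1}^n\lambda_w(x_i,\theta)=0$, where

$$\lambda_w(x,\theta)=\{w(x)\,T'(x)\,f(x\mid\theta)\}'\big/f(x\mid\theta). \tag{1}$$

Primes denote derivatives in $x$, and $w$ is a scalar weight function. Kume and Walker (2026) view (1) as a Stein moment function and compare two ways of dealing with $w$. The first combines the $mp$ equations from weights $w_1,\ldots,w_m$ by the generalized method of moments (GMM) of Hansen (1982). The second uses the fact that the weight $1/g'^2$ gives ordinary score matching for the transformed data $g(X)$; see also Pacchiardi and Dutta (2020). They propose replacing GMM by a single transformation which makes the sample close to normal.

This paper determines how far either approach can be taken. The *efficiency* of a set of weights is the smallest ratio, over linear functions of $\theta$, of the asymptotic variance of the maximum likelihood estimator (MLE) to that of the optimal GMM estimator. Let $e_m(\theta)$ be its supremum over all choices of $m$ weights, which may depend on the true $\theta$. In particular, $e_1(\theta)$ bounds what any transformation can achieve.

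Our main model is the polynomial family

$$f(x\mid\theta)\propto\exp(\theta_1x+\cdots+\theta_px^p),\qquad x\in\mathbb R,\quad \theta_p<0,\quad p\ge4\text{ even}. \tag{2}$$

The results are as follows.

1. In (2), at every $\theta$, we have $e_m(\theta)=1$ if and only if $m\ge p-1$.

2. In (2), $\inf_\theta e_m(\theta)>0$ if and only if $m\ge p/2$.

3. In (2), let $f\propto e^{-\beta V}$, where $V$ has exactly $k\ge2$ global minima, all nondegenerate, and let $\beta\to\infty$. For $m\le k$, $e_m$ is asymptotic to the $m$th smallest eigenvalue of the within-mode information relative to the Fisher information. So $e_k\to1$, while for $m<k$ the order of $e_m$ is $\beta^{-\lceil(p-m+1)/k\rceil}$. The eigenvalue remains an asymptotic upper bound for any real analytic $T$ and $m<p$, under a tail condition.

4. For $p=4$ and $V=(x^2-1)^2$ we have $e_1\sim9/(128\beta^2)$, and this is attained to first order without transforming the data. The transformation to an exactly normal sample has efficiency $O(\beta^9e^{-\beta})$.

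That score matching has trouble with the proportions of separated modes is well known; see Wenliang et al. (2018). Koehler et al. (2022) prove a variance lower bound for $w\equiv1$, after adding a sufficient statistic adapted to a sparse cut. Variance upper bounds are given by Pabbaraju et al. (2023) for polynomial families, and by Qin and Risteski (2023) for a given weight. For (2), the estimator with $w\equiv1$ goes back to Cobb et al. (1983).

Nagai and Yano (2026a,b) characterize when a given score matching estimator is efficient, and show how extra test functions improve it. Ebner et al. (2025) obtain efficient Stein estimators from $p$ unrestricted test functions by solving a Stein equation, a device we use in our constructions. Shetty et al. (2026) list as open, for their class of weights, the optimal choice and whether some choice recovers the MLE. Our lower bounds differ from the earlier ones in holding for all choices of $m$ weights at once, and in being matched by constructions.

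Section 2 gives the set up and the identity behind the lower bounds. Section 3 treats the polynomial family at an arbitrary parameter, and Section 4 states the results for separated modes. Section 5 works through the quartic model. Section 6 proves the theorems of Section 4.

## 2 GMM and generalized score matching

Let $T$ be real analytic on an open interval $\mathcal X$, with $1,T_1,\ldots,T_p$ linearly independent. Write $f$ and $F$ for the true density and distribution function, and assume that the Fisher information $I=\operatorname{Cov}T(X)$ is finite. Let $H$ be the space of mean zero functions in $L^2(f)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put

$$\mathcal U=\{u_\alpha=\alpha^\top(T-ET):\alpha\in\mathbb R^p\},\qquad \mathcal P=\{\alpha^\top T':\alpha\in\mathbb R^p\}.$$

For $\psi\in H$ define $G_\psi(x)=E\{\psi(X)1(X>x)\}$. This is the unique locally absolutely continuous function which vanishes at both ends of $\mathcal X$ and satisfies $\psi=-G_\psi'/f$. By the Cauchy–Schwarz inequality,

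$$|G_\psi(x)|\le\|\psi\|,\qquad |G_\psi(x)-G_\psi(y)|\le\|\psi\|\,|F(x)-F(y)|^{1/2}. \tag{3}$$

A *weight* is a locally absolutely continuous function $w$ such that $wT'f$ vanishes at both ends of $\mathcal X$, $E|w||T'|^2<\infty$, and $\lambda_w$ has finite variance. We allow $w$ to change sign, although all weights in our constructions can be taken nonnegative. In (2) the three conditions hold whenever $w(X)$ and $w'(X)$ have finite fourth moments.

At the true parameter, the components of $\lambda_{w_1},\ldots,\lambda_{w_m}$ span the space

$$\mathcal M=\mathcal M(w_1,\ldots,w_m)=\Big\{\psi\in H:\ G_\psi=f\sum_{j=1}^m w_jP_j\ \text{ for some }P_j\in\mathcal P\Big\}.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal M$. A combination of components which vanishes at the true parameter has $\sum_jw_jP_j\equiv0$, and so vanishes at every parameter. We may therefore delete redundant components. Stack the rest as $\lambda$, and set

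$$\Sigma=\operatorname{Cov}\lambda,\qquad D=E\,\partial\lambda/\partial\theta^\top,\qquad J=D^\top\Sigma^{-1}D.$$

If $J$ is singular, these linear equations do not identify $\theta$. Otherwise the asymptotic covariance of a GMM estimator is at least $J^{-1}$, with equality when its weighting matrix converges to $\Sigma^{-1}$ (Hansen, 1982). The efficiency is thus $\min_{\alpha\ne0}\alpha^\top J\alpha/\alpha^\top I\alpha$. The following form of it is standard.

**Lemma 2.1.** *For $u\in\mathcal U$ and $\psi\in\mathcal M$ we have $\langle u,\psi\rangle=\int u'G_\psi\,dx$. Further, $\alpha^\top J\alpha=\|\Pi u_\alpha\|^2$, so that*

$$e_m(\theta)=\sup_{w_1,\ldots,w_m}\ \min_{u\in\mathcal U,\ \|u\|=1}\|\Pi u\|^2.$$

*Proof.* Integrate by parts on a compact subinterval. Since $u'G_\psi$ and $u\psi f$ are integrable, $uG_\psi$ has a limit at each end of $\mathcal X$. By (3), a nonzero limit at the upper end would make $u^2(1-F)$ bounded away from zero there, contradicting $Eu^2<\infty$. The lower end is the same. This proves the first claim.

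A component of $\lambda$ has the form $(wP)'+wP\,\theta^\top T'$. The corresponding entry of $D\alpha$ is $\int wPfu_\alpha'\,dx$, so $D\alpha=-E(\lambda u_\alpha)$. Hence $\alpha^\top J\alpha$ is the squared norm of the regression of $u_\alpha$ on $\lambda$. $\square$

The space $\mathcal M$ can have dimension $mp$. Nevertheless, any $m+1$ of its members satisfy a relation whose coefficients lie in a space that does not depend on the weights. Let $\mathcal R_m$ be the finite dimensional space spanned by $1$ and the products of at most $m$ members of $\mathcal P$.

**Lemma 2.2.** *For any $m$ weights and any $\psi_0,\ldots,\psi_m\in\mathcal M$, there are $R_0,\ldots,R_m\in\mathcal R_m$, not all identically zero, such that*

$$\sum_{i=0}^mR_i(x)\,G_{\psi_i}(x)=0\quad\text{for all }x\in\mathcal X. \tag{4}$$

*Proof.* Write $G_{\psi_i}=f\sum_jP_{ij}w_j$. The matrix $(P_{ij})$ has $m+1$ rows and $m$ columns, and we may assume it is not identically zero. Take a minor of largest order $r$ which is not identically zero, and adjoin one more row. On these $r+1$ rows let the $R_i$ be the signed minors of order $r$ in the chosen columns, and put $R_i=0$ on the other rows. For each $j$, the sum $\sum_iR_iP_{ij}$ is, up to sign, a minor of order $r+1$ or a determinant with a repeated column. So it vanishes. $\square$

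We need one more piece of notation. Cut points $b_1<\cdots<b_{k-1}$ divide $\mathcal X$ into cells $A_1,\ldots,A_k$. For $\psi\in H$, write $\bar\psi$ for its conditional expectation given the cell, and $\tilde\psi=\psi-\bar\psi$. Both maps are orthogonal projections, and $G_{\bar\psi}(b_l)=G_\psi(b_l)$ for each $l$.

## 3 GMM for the polynomial exponential family

In this section the model is (2), so $\mathcal P$ consists of the polynomials of degree at most $p-1$. Write $L=-\log f$.

If $h\in H$ is piecewise polynomial of degree at most $p-2$, with finitely many pieces, put

$$\tau_h=G_h/f. \tag{5}$$

By l'Hôpital's rule $\tau_h\to0$ at $\pm\infty$, so $\tau_h$ is bounded. Also $\tau_h'=L'\tau_h-h$ grows at most polynomially. Hence $\tau_h$ is a weight, and $h\in\mathcal M(\tau_h)$ because $1\in\mathcal P$.

**Theorem 3.1.** *At every $\theta$ in (2) there are $p-1$ positive weights with efficiency one, and $e_{p-2}(\theta)<1$.*

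*Proof.* Let $u_j=x^j-EX^j$ for $1\le j\le p-2$. Together with $L'$ and $xL'-1$, these form a basis of $\mathcal U$. The last two functions lie in $\mathcal M(1)$, since $G_{L'}=f$ and $G_{xL'-1}=xf$. So the weights $1$ and $C+\tau_{u_j}$, which are positive for large $C$, give $\mathcal M\supset\mathcal U$.

Now suppose that a sequence of sets of $p-2$ weights has efficiency tending to one, and put $u_0=L'$. Then $\Pi u_j\to u_j$ for $0\le j\le p-2$, and by (3) the corresponding functions $G$ converge uniformly. Apply Lemma 2.2 to these $p-1$ projections. Normalize the vector of polynomials $(R_j)$, whose degrees are bounded, and pass to a convergent subsequence. We obtain

$$R_0f+\sum_{j=1}^{p-2}R_jG_{u_j}=0,$$

with polynomials that are not all zero. As $f>0$, some $R_j$ with $j\ge1$ is nonzero. Let $d$ be the largest degree among these.

Since $f'=-L'f$ and $G_{u_j}'=-u_jf$, differentiation gives a relation of the same form, with $R_j$ replaced by $R_j'$ for $j\ge1$. After $d$ differentiations we have $Qf+\sum_jc_jG_{u_j}=0$, for a polynomial $Q$ and constants $c_j$ that are not all zero. One more gives

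$$Q'-QL'=\sum_{j=1}^{p-2}c_ju_j.$$

The right side is nonzero and has degree at most $p-2$. The left side is zero or has degree at least $p-1$. This is a contradiction. $\square$

The last step is the degree comparison familiar from Liouville's proof that $\int e^{-x^2}dx$ is not elementary.

If a bounded loss is acceptable, one weight per mode is enough, whatever the heights, widths and positions of the modes.

**Theorem 3.2.** *There is $c_p>0$, depending only on $p$, such that if a density in (2) has $k$ local maxima, then some $k$ nonnegative weights have efficiency at least $c_p$.*

*Proof.* In this proof $c$ and $C$ are positive constants depending only on $p$. Let $a_1<\cdots<a_k$ be the local minima of $L$, and take its local maxima as cut points. On the cell $A_i$, the function $L$ decreases up to $a_i$ and then increases. Let $B_i$ be the subinterval of the closure of $A_i$ on which $L\le L(a_i)+1$, and let $\ell_i$ be its length. We first show that

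$$f(x)\le f(a_i)\exp\{1-|x-a_i|/(p^2\ell_i)\},\qquad x\in A_i. \tag{6}$$

This is clear on $B_i$. For $x\in A_i\setminus B_i$, put $M=L(x)-L(a_i)$. Markov's inequality for polynomials says that a polynomial of degree at most $p$, with values in $[0,M]$ on an interval of length $\ell$, has derivative bounded there by $p^2M/\ell$. Apply it to $L-L(a_i)$ between $a_i$ and $x$. This function rises by $1$ within distance $\ell_i$ of $a_i$, so $1\le\ell_ip^2M/|x-a_i|$. This gives (6).

On $B_i$ use the coordinate $t=(x-\min B_i)/\ell_i\in[0,1]$. Define $w_1$ by

$$w_1f=f(a_i)\,\ell_i^2\,t(1-t)\quad\text{on }B_i,$$

and $w_1=0$ elsewhere. Given a nonzero $u\in\mathcal U$, let $q_i(t)$ be the polynomial $u$ in the $i$th coordinate, and use a dot for $d/dt$. Put

$$S=\sum_if(a_i)\ell_i\int_0^1\dot q_i^2\,dt,\qquad \psi=-(w_1u'f)'/f\in\mathcal M(w_1).$$

All norms on the polynomials of degree at most $p-1$ are equivalent. Using this, (6), and $f\ge f(a_i)/e$ on $B_i$, we get

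$$\|\tilde u\|^2\le\sum_i\int_{A_i}\{u-u(a_i)\}^2f\,dx\le CS,$$

$$\langle u,\psi\rangle=\sum_if(a_i)\ell_i\int_0^1t(1-t)\,\dot q_i^2\,dt\ge cS,$$

$$\|\psi\|^2\le e\sum_if(a_i)\ell_i\int_0^1\Big[\frac{d}{dt}\{t(1-t)\dot q_i\}\Big]^2dt\le CS.$$

Hence any set of weights containing $w_1$ has $\|\Pi u\|^2\ge\langle u,\psi\rangle^2/\|\psi\|^2\ge c\|\tilde u\|^2$.

For the other $k-1$ weights use (5) with $h_l=1(x>b_l)-P(X>b_l)$, that is,

$$\tau_{h_l}(x)=F(x\wedge b_l)\{1-F(x\vee b_l)\}/f(x)>0.$$

Then $\bar u\in\mathcal M$, so also $\|\Pi u\|^2\ge\|\bar u\|^2$. The result follows from $\|u\|^2=\|\bar u\|^2+\|\tilde u\|^2$. $\square$

## 4 Separated modes and the within-mode information

We return to a general analytic $T$. Take $\theta=\beta\theta^0$ with $\beta\to\infty$, so that $f\propto e^{-\beta V}$ with $V=\text{constant}-\theta^{0\top}T$. We assume:

1. $V\ge0$ vanishes exactly at $a_1<\cdots<a_k$, where $k\ge2$, and each $V''(a_i)>0$.

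2. $V$ is bounded away from zero outside a compact subinterval of $\mathcal X$, and $\int(1+|T|^2)e^{-V}dx<\infty$.

Condition 2 is automatic in (2). Fix cut points $b_l\in(a_l,a_{l+1})$. The within-mode information is

$$I_0=E\operatorname{Cov}\{T(X)\mid\text{cell of }X\},$$

so that $\alpha^\top I_0\alpha=\|\tilde u_\alpha\|^2$. Let $\rho_1\le\cdots\le\rho_p\le1$ be the eigenvalues of $I^{-1}I_0$. Since $I-I_0$ has rank at most $k-1$, we have $\rho_j=1$ for $j\ge k$.

**Theorem 4.1.** *Under conditions 1 and 2, for each $1\le m<p$ there is $c>0$ such that*

$$e_m(\beta\theta^0)\le\{1+O(e^{-c\beta})\}\,\rho_m.$$

*If $T(a_1),\ldots,T(a_k)$ are affinely independent, then $e_m(\beta\theta^0)=O(1/\beta)$ for every $m<k$.*

The bound is what results from adding $m-1$ of the $k-1$ contrasts between modes to the within-mode information. With $m$ weights one can try to capture $m$ contrasts, as in (5). The proof shows that this leaves all the remaining equations with exponentially little information.

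For the polynomial family the bound is sharp, including its constant.

**Theorem 4.2.** *In the family (2), under condition 1, the following hold as $\beta\to\infty$.*

*(a) For $1\le m\le k$ we have $e_m(\beta\theta^0)\sim\rho_m$, and this is attained to first order by positive weights. In particular $e_k(\beta\theta^0)\to1$. For $m=1$, any fixed positive polynomial $w$ with $w(a_i)V''(a_i)$ the same for all $i$ will do.*

*(b) For $1\le m<k$, the product $\rho_m\,\beta^{\lceil(p-m+1)/k\rceil}$ stays between two positive constants.*

For example, with two modes the best transformation loses a factor of order $\beta^{p/2}$, while two weights lose nothing in the limit.

**Corollary 4.3.** *In the family (2), $\inf_\theta e_m(\theta)>0$ if and only if $m\ge p/2$.*

*Proof.* A density in (2) has at most $p/2$ local maxima, so Theorem 3.2 gives sufficiency. For necessity take $V=\prod_{i=1}^{p/2}(x-i)^2$. By Theorem 4.2, $e_m$ has order $\beta^{-2}$ for each $m<p/2$. $\square$

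## 5 Illustration: Bimodal quartic model

Take $p=4$, $V=(x^2-1)^2$ and $b_1=0$. For $u\in\mathcal U$ write

$$u'=c_0+c_1x+(x^2-1)(c_2+c_3x).$$

In the two cells, $\sqrt\beta(X\mp1)$ converges to $N(0,1/8)$ together with all its moments. Hence, uniformly in the coefficients,

$$\|\tilde u\|^2\sim\frac{c_0^2+c_1^2}{8\beta}+\frac{c_2^2+c_3^2}{32\beta^2},\qquad \|u\|^2=\Big(c_0-\frac{2c_2}3\Big)^2+o\Big(\sum_jc_j^2\Big). \tag{7}$$

To first order, the ratio $\|\tilde u\|^2/\|u\|^2$ is smallest when only $c_2$ is nonzero. Theorems 4.2 and 3.1 now give

$$e_1\sim\frac9{128\beta^2},\qquad e_2\to1\ \text{ with }\ e_2<1,\qquad e_3=1.$$

Since $V''(-1)=V''(1)$, the weight $w\equiv1$ attains $e_1$ to first order. The construction in Section 6 shows that the pair $1$ and $\min(F,1-F)/f$ has efficiency tending to one.

Now consider the ideal normalizing transformation $g=\Phi^{-1}\circ F$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. At the true parameter $g(X)$ is exactly standard normal. The corresponding weight is $w=1/g'^2=\phi(g)^2/f^2$.

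**Theorem 5.1.** *For this model and weight there is a constant $C$ such that, for all large $\beta$ and all $\alpha$,*

$$\alpha^\top J\alpha\le C\beta^9e^{-\beta}\,\alpha^\top I\alpha.$$

*So for every nonzero linear function of $\theta$, the asymptotic variance is at least $C^{-1}\beta^{-9}e^\beta$ times that of the MLE.*

*Proof.* Write $f=e^{-\beta V}/Z$, where $Z$ has order $\beta^{-1/2}$. For $x\ge1$ and $y\ge0$ we have $V(x+y)\ge V(x)+4y^2$, so $1-F(x)\le f(x)$ when $\beta\ge1$. The Mills ratio bound $\phi(z)\le(1+z)\{1-\Phi(z)\}$, for $z\ge0$, and symmetry then give $\sqrt w\le1+|g|$ for $|x|\ge1$. Also $(\sqrt w)'=-g+\beta V'\sqrt w$. Thus $w(X)$ and $w'(X)$ have all moments, and $w$ is a weight. On $[-1,1]$ we have $wf\le Ze^\beta$, and so

$$E\{w(X)(1+|X|)^6\}\le Ce^\beta. \tag{8}$$

Up to scale, a nonzero $\psi\in\mathcal M(w)$ has $G_\psi=ZP\phi(g)^2e^{\beta V}$, where $P$ has degree at most three and a unit coefficient vector. By rescaling and equivalence of norms, there is $x_0\in[0,\beta^{-1/2}]$ with $|P(x_0)|\ge c\beta^{-3/2}$. Let $y=(\beta^{-1}\log\beta)^{1/2}$. Then

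$$\beta V(x_0)\ge\beta-2,\qquad \beta V(y)=\beta-2\log\beta+o(1).$$

It follows that $F(y)-F(0)\le f(y)\le C\beta^{5/2}e^{-\beta}$, and in particular $g(x_0)\to0$. Therefore

$$|G_\psi(x_0)|\ge c\beta^{-2}e^\beta,\qquad |G_\psi(y)|\le C\beta^{-5/2}e^\beta.$$

By (3), $\|\psi\|\ge c\beta^{-13/4}e^{3\beta/2}$.

If $\|u\|=1$, the coefficients of $u'$ are $O(\beta)$ by (7). Lemma 2.1 and (8) give $|\langle u,\psi\rangle|=|E(wPu')|\le C\beta e^\beta$. Hence

$$\|\Pi u\|^2=\sup_\psi\frac{\langle u,\psi\rangle^2}{\|\psi\|^2}\le C\beta^{17/2}e^{-\beta}.\qquad\square$$

## 6 Theoretical results

In this section $\beta$ is large. The positive constants $c,C$ may depend on $T$, $V$, $m$ and the cut points, but not on $\beta$. In the proof of Theorem 4.1 they do not depend on the weights. We start with a standard fact about analytic functions.

**Lemma 6.1.** *Let $\mathcal R$ be a finite dimensional space of real analytic functions on $\mathcal X$. Let $K\subset\mathcal X$ be a compact interval of positive length, and write $\|R\|_K=\max_K|R|$. There are $N$, $c>0$ and $\delta_0\in(0,1)$ such that, for every $R\in\mathcal R$ and every interval $B\subset K$ of length $0<\delta\le\delta_0$,*

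$$\delta^{-1}\int_BR^2\,dx\ge c\,\delta^{2N}\|R\|_K^2.$$

*Proof.* Take $\|R\|_K=1$. At each point of $K$ some derivative of $R$, possibly of order zero, is nonzero. By compactness there is $N$ such that $\max_{j\le N}|R^{(j)}(x)|\ge c$ for all such $R$ and all $x\in K$. So $t\mapsto R(x+\delta t)$ is a polynomial of degree at most $N$, having a coefficient of size at least $c\delta^N/N!$, plus a remainder which is uniformly $O(\delta^{N+1})$ on $[0,1]$. Equivalence of norms for these polynomials completes the proof. $\square$

*Proof of Theorem 4.1.* By Laplace's method, $\int e^{-\beta V}dx$ has order $\beta^{-1/2}$, and the cell probabilities converge to positive limits $\pi_i\propto V''(a_i)^{-1/2}$. Moreover, uniformly in $\alpha$,

$$\|u_\alpha\|^2=\operatorname{Var}_{i\sim\pi}\{\alpha^\top T(a_i)\}+o(|\alpha|^2),\qquad \|\tilde u_\alpha\|^2\le C|\alpha|^2/\beta. \tag{9}$$

Fix a compact interval $K\subset\mathcal X$ with $[a_1,a_k]$ in its interior. Fix also compact intervals $\Delta_l\subset(a_l,a_{l+1})$ with $b_l$ in their interiors. Let $\Delta$ be the union of the $\Delta_l$ and $\mathcal X\setminus K$. As $V$ is bounded away from zero on $\Delta$,

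$$\epsilon^2:=E\{(1+|T-ET|^2)\,1(X\in\Delta)\}\le Ce^{-c\beta}.$$

Choose $N$ so that Lemma 6.1 holds both for $\mathcal R_m$ and for the span of $1,T_1,\ldots,T_p$. On $[a_1,a_1+\beta^{-1/2}]$ we have $f\ge c\sqrt\beta$, and $\tilde u_\alpha$ equals $\alpha^\top T$ minus a constant. The lemma and (9) give

$$\|\tilde u_\alpha\|^2\ge c\beta^{-N}|\alpha|^2,\qquad \rho_1\ge c\beta^{-N}. \tag{10}$$

So it suffices to find, for any $m$ weights, a unit vector $u\in\mathcal U$ such that

$$\|\Pi u\|\le\sqrt{\rho_m}+Ce^{-c\beta}. \tag{11}$$

By the singular value decomposition, $\mathcal M$ has an orthonormal basis $\psi_1,\psi_2,\ldots$ for which the $\bar\psi_j$ are mutually orthogonal, with norms $\sigma_1\ge\sigma_2\ge\cdots$. Put $\psi_j=0$ and $\sigma_j=0$ for $j>\dim\mathcal M$. There are two cases.

*Case 1: $\sigma_m\le\sqrt\epsilon$.* There is an $m$-dimensional subspace of $\mathcal U$ on which $\|\tilde u\|^2\le\rho_m\|u\|^2$. Choose in it a unit vector $u$ orthogonal to $\bar\psi_1,\ldots,\bar\psi_{m-1}$. By Bessel's inequality,

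$$\|\Pi\bar u\|^2=\sum_j\langle\bar u,\psi_j\rangle^2=\sum_{j\ge m}\langle u,\bar\psi_j\rangle^2\le\sigma_m^2.$$

Hence $\|\Pi u\|\le\|\tilde u\|+\sigma_m\le\sqrt{\rho_m}+\sqrt\epsilon$, which gives (11).

*Case 2: $\sigma_m>\sqrt\epsilon$.* As $m<p$, there is a unit vector $u=u_\alpha$ orthogonal to $\psi_1,\ldots,\psi_m$. We show that $\Pi u$ is exponentially small. Assume it is nonzero, and put $\psi_0=\Pi u/\|\Pi u\|$. Then $\psi_0$ is a combination of the $\psi_j$ with $j>m$, so $\bar\psi_0,\ldots,\bar\psi_m$ are mutually orthogonal.

Write $G_j=G_{\psi_j}$, and take the relation (4), normalized so that $\max_j\|R_j\|_K=1$. For $1\le l\le k-1$ define

$$S_l(x)=\sum_{j=0}^mR_j(x)\,G_j(b_l).$$

By (3), each $G_j$ is within $\epsilon$ of $G_j(b_l)$ on $\Delta_l$. So (4) gives $|S_l|\le(m+1)\epsilon$ on $\Delta_l$. Now $S_l$ belongs to $\mathcal R_m$. By analyticity the suprema over $\Delta_l$ and over $K$ are both norms on this fixed finite dimensional space. Therefore $\|S_l\|_K\le C\epsilon$.

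Fix $x\in K$, and consider the step function $h=\sum_{j=0}^mR_j(x)\bar\psi_j$. It has $G_h(b_l)=S_l(x)$, so its value on $A_i$ is $\{S_{i-1}(x)-S_i(x)\}/P(X\in A_i)$, where $S_0=S_k=0$. Thus $\|h\|\le C\epsilon$. By orthogonality, $\sigma_j|R_j(x)|\le C\epsilon$ for $1\le j\le m$, and so

$$\|R_j\|_K\le C\sqrt\epsilon,\qquad 1\le j\le m.$$

For large $\beta$ the normalization therefore forces $\|R_0\|_K=1$. Since $|G_j|\le1$, relation (4) then gives $|R_0G_0|\le C\sqrt\epsilon$ on $K$.

Let $\delta=\epsilon^{1/(2N+1)}$. By Lemma 6.1, within distance $\delta$ of any $x\in K$ there is $y\in K$ with $|R_0(y)|\ge c\delta^N$. Using (3) and $f\le C\sqrt\beta$,

$$|G_0(x)|\le|G_0(y)|+C\beta^{1/4}\delta^{1/2}\le C\sqrt\epsilon\,\delta^{-N}+C\beta^{1/4}\delta^{1/2}\le Ce^{-c\beta}.$$

Finally, integrate by parts on $K$ and use the Cauchy–Schwarz inequality outside $K$, to get

$$\|\Pi u\|=\langle u,\psi_0\rangle\le C|\alpha|\,\big(\max_K|G_0|+\epsilon\big).$$

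By (10), $|\alpha|\le C\beta^{N/2}$. So (11) holds in this case too, and the first statement is proved.

For the second statement, the points $T(a_i)$ lie in a hyperplane, because $V(a_i)=0$ for all $i$. Affine independence thus gives $k\le p$, and the first statement applies to every $m<k$. Let $\alpha$ range over the $(k-1)$-dimensional span of the differences $T(a_i)-T(a_1)$. There (9) gives $\|\tilde u_\alpha\|^2\le C\|u_\alpha\|^2/\beta$. Hence $\rho_{k-1}\le C/\beta$. $\square$

For the rest of the section the model is (2). Let $\omega(x)=\prod_i(x-a_i)$. A basis of $\mathcal P$ is given by the polynomials

$$x^j\omega^{d-1},\qquad d\ge1,\quad 0\le j\le k-1,\quad k(d-1)+j\le p-1.$$

Fix a positive polynomial $w$ with $w(a_i)=1/V''(a_i)$. For instance, one can add a small positive constant to the square of a suitable interpolating polynomial. The next lemma shows that this one weight recovers the within-mode information.

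**Lemma 6.2.** *In (2), under condition 1, write $u'=\sum c_{dj}\,x^j\omega^{d-1}$ for $u\in\mathcal U$. Then*

$$c\sum\beta^{-d}c_{dj}^2\le\|\tilde u\|^2\le C\sum\beta^{-d}c_{dj}^2. \tag{12}$$

*Further, there is $\psi\in\mathcal M(w)$ such that, uniformly in $u$,*

$$\|\psi-\tilde u\|\le o(1)\|\tilde u\|,\qquad \|\bar\psi\|\le Ce^{-c\beta}\|\tilde u\|. \tag{13}$$

*Proof.* On $A_i$ use the coordinate $t=\sqrt\beta(x-a_i)$. Let $\nu$ be the law of $(i,t)$ under which $i\sim\pi$ and $t\mid i\sim N(0,1/V''(a_i))$. We have $\beta V\ge ct^2$ on $A_i$. So, by dominated convergence, functions which on each cell are polynomials in $t$, of bounded degree and with convergent coefficients, have inner products converging to those of their limits under $\nu$.

Let $u_{dj}\in\mathcal U$ have derivative $\beta^{d/2}x^j\omega^{d-1}$. In the sense just described, $\tilde u_{dj}$ converges to

$$q_{dj}(i,t)=a_i^j\,\omega'(a_i)^{d-1}\{t^d-E_\nu(t^d\mid i)\}/d.$$

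These limits are linearly independent, since $\omega'(a_i)\ne0$ and the Vandermonde matrix $(a_i^j)$ is invertible. The Gram matrix of the $\tilde u_{dj}$ therefore has a positive definite limit. As $u=\sum\beta^{-d/2}c_{dj}u_{dj}$, this proves (12).

Next, the members

$$\psi_{dj}=-\beta^{-1}(wu_{dj}'f)'/f=wV'u_{dj}'-\beta^{-1}(wu_{dj}')'$$

of $\mathcal M(w)$ converge in the same sense to $\mathcal Nq_{dj}$, where

$$\mathcal N=t\,\partial_t-V''(a_i)^{-1}\partial_t^2$$

is the Ornstein–Uhlenbeck operator. For each $i$, the function $\mathcal Nq_{dj}-d\,q_{dj}$ has conditional mean zero and degree less than $d$. It is thus a combination of the $q_{d'j'}$ with $d'<d$, because all $k$ values of $j'$ occur in the basis for each such $d'$. So $\mathcal N$ acts on the span of the $q_{dj}$ by an invertible triangular matrix.

Consequently each $q_{dj}$ is a fixed combination of the $\mathcal Nq_{d'j'}$. The same combination of the $\psi_{d'j'}$ is within $o(1)$ of $\tilde u_{dj}$ in norm. By (12), the coefficients of $u$ in the basis $(u_{dj})$ are $O(\|\tilde u\|)$, so extending linearly gives the first bound in (13). The second holds because $G_{\psi_{dj}}(b_l)=\beta^{-1}(wu_{dj}'f)(b_l)=O(e^{-c\beta})$ and the cell probabilities are bounded below. $\square$

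*Proof of Theorem 4.2.* (a) Since $m\le k\le p/2$, Theorem 4.1 supplies the upper bound on $e_m$.

For the construction, take an orthonormal basis $v_1,\ldots,v_p$ of $\mathcal U$ in which the $\tilde v_j$ are mutually orthogonal with $\|\tilde v_j\|^2=\rho_j$. The $\bar v_j$ are then also mutually orthogonal, with $\|\bar v_j\|^2=1-\rho_j$. Use the $m$ weights

$$w\qquad\text{and}\qquad\tau_{\bar v_j}+C_\beta w,\quad 1\le j<m,$$

where $C_\beta$ is large enough to make them positive. Their space $\mathcal M$ contains $\mathcal M(w)$ and $\bar v_1,\ldots,\bar v_{m-1}$.

Let $u=\sum_j\gamma_jv_j$ have norm one. Put $h=\sum_{j<m}\gamma_j\bar v_j$ and $z=\tilde u+h$. Then $\|z\|\ge\|\tilde u\|$, and

$$\langle u,z\rangle=\|z\|^2=\sum_{j<m}\gamma_j^2+\sum_{j\ge m}\rho_j\gamma_j^2\ge\rho_m.$$

With $\psi$ from (13), the function $\psi+h$ lies in $\mathcal M$ and has norm at most $\{1+o(1)\}\|z\|$. Also

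$$\langle u,\psi+h\rangle=\|z\|^2+\langle\tilde u,\psi-\tilde u\rangle+\langle\bar u,\bar\psi\rangle\ge\{1-o(1)\}\|z\|^2,$$

where the last inner product is absorbed using (10) and (13). Hence $\|\Pi u\|^2\ge\{1-o(1)\}\rho_m$, uniformly in $u$. Multiplying $w$ by a positive constant does not change $\mathcal M(w)$, which gives the statement for $m=1$.

(b) Let $r=\lceil(p-m+1)/k\rceil$, so that $k(r-1)+m\le p<kr+m$. We use the Courant–Fischer characterization of $\rho_m$.

First consider the $m$-dimensional space of $u$ with $u'=Q\omega^{r-1}$ and $\deg Q\le m-1$. If such a $u$ takes the same value at every $a_i$, then by Rolle's theorem $Q$ has a zero in each of the $k-1$ intervals $(a_l,a_{l+1})$. As $m<k$, this forces $Q=0$. So on this space (9) gives $\|u\|^2\ge c\sum c_{dj}^2$, while (12) gives $\|\tilde u\|^2\le C\beta^{-r}\sum c_{dj}^2$. Thus $\rho_m\le C\beta^{-r}$.

Next consider the space on which $c_{dj}=0$ for all $d>r$. Its codimension is $\max(p-kr,0)\le m-1$. On it, (12) and (9) give $\|\tilde u\|^2\ge c\beta^{-r}\|u\|^2$. Thus $\rho_m\ge c\beta^{-r}$. $\square$

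## 7 Discussion

For the polynomial family (2), optimally chosen weights fall into three regimes.

1. With $m<p/2$, the loss relative to the MLE is unbounded over the parameter space.

2. With $p/2\le m\le p-2$, there is a loss at every parameter, but it is bounded in terms of $p$.

3. With $m\ge p-1$, there is no loss.

A single transformation therefore cannot replace GMM in general. Nor is normality of the transformed sample a safe guide to choosing one. In Section 5 the transformed law is standard normal, so it has no sparse cut, yet the estimator is exponentially inefficient. This does not conflict with the numerical findings of Kume and Walker (2026), which concern unimodal gamma and Weibull models.

All our statements concern scalar data and asymptotic variances, with the sample size tending to infinity before $\beta$. The variance lower bounds also cover data driven weights, whenever the resulting estimator is asymptotically equivalent to one with fixed limiting weights. The constructions depend on the true parameter, and we have not studied their finite sample behaviour when it is estimated. Two questions left open are the best constant $c_p$ in Theorem 3.2, and which other analytic families attain the bound of Theorem 4.1.
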